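# Lower Bounds for Finite Time Pinning Synchronization after an Error at a Single Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous finite time pinning algorithm of Chen, Lu and Liu, with exponent $0<\alpha<1$, when only one node starts away from the target. Suppose that this is the pinned node. On every directed network rooted there, we prove that the settling time for $f=0$, and the gain needed for $f(x)=Lx$, are at least of order $H^{\beta}$. Here the incoming weights of the pinned node, including the controller, are normalized to sum to one, and $H$ is the largest mean hitting time of the target. The exponent $\beta$ is explicit and lies between $(1-\alpha)^2/2$ and $(1-\alpha)^2$. Weighted examples show that $\beta$ cannot be increased when $\alpha\le 0.19$. On undirected expanders with $m$ nodes, the exact order is $m^{(1-\alpha)^2}$ for every $\alpha$.

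## 1. Introduction

Pinning control steers a coupled network to a prescribed solution $s(t)$ of $\dot s=f(s)$ by acting on a few nodes. One linear controller is enough for exponential convergence [2]. To obtain convergence in finite time on directed graphs, Chen, Lu and Liu [1] proposed the algorithm

$$
\dot x_i=f(x_i)+c\,\frac{y_i}{\|y_i\|_1^{\alpha}},\qquad y_i=\sum_{j=1}^m\tilde a_{ij}(x_j-s),\qquad i=1,\dots,m. \tag{1}
$$

Here $x_i\in\mathbb R^n$, $0<\alpha<1$, and the quotient is $0$ when $y_i=0$. The matrix $\tilde A=(\tilde a_{ij})$ is a coupling matrix with one controller at node 1. For Lipschitz $f$, they showed that (1) synchronizes in finite time once $c$ exceeds a bound depending on the network and on the initial error.

Scalar protocols of this type were studied in [3], [4], and finite time pinning of undirected networks in [5]. These works give sufficient conditions and upper bounds for the settling time.

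For $n=1$ and $f=0$, the variable $y$ solves a fast diffusion equation on the graph. For such equations, extinction in finite time follows from Sobolev inequalities [6]. Lower bounds for the extinction time of nonnegative solutions in Euclidean domains are also known [7]. They do not apply to an error at one node, for which $y$ changes sign. For sign-changing slow diffusion on the line, anomalous exponents were found in [8].

The bound in [1] grows with the network even when all nodes but one start on the target. This leads to the following question.

*If the only error is at the node that carries the controller, can the gain and the settling time be independent of the size of the network?*

The answer is negative for every family of networks whose normalized hitting time is unbounded. This includes all growing balanced networks, whatever their weights. Put

$$
p=1-\alpha,\qquad q=\frac1p,\qquad \Lambda=\max_{\lambda\ge0}\frac{1+\lambda}{1+\lambda^{q}},\qquad \beta=\frac{p^2}{\Lambda}. \tag{2}
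$$

Then $q-1=\alpha q$ and $1<\Lambda<2$. For example, $\beta=(\sqrt2-1)/2$ when $\alpha=1/2$. We prove three results.

- Theorem 1 gives a lower bound with exponent $\beta$ on every network rooted at the pinned node.
- Theorem 2 constructs weighted networks which show that $\beta$ is optimal for $\alpha\le0.19$.
- Theorem 3 gives the exact order $m^{p^2}$ on undirected expanders. Hence, for every $\alpha$, the exponent $\beta$ is within the factor $\Lambda$ of optimal.

We know of no earlier lower bound of this kind for (1). For $\alpha\ge0.2$ we do not determine the optimal exponent.

## 2. Basic concepts and preliminary facts

Write $\operatorname{sig}(r)^p=\operatorname{sign}(r)|r|^p$. Powers of vectors and inequalities between vectors are taken entrywise. The coordinate vectors of $\mathbb R^m$ are $\mathbf e_k$, and $\mathbf 1$ is their sum.

**Definition 1.** A *network* consists of a matrix $A=(a_{ij})$, with $a_{ij}\ge0$ for $i\ne j$ and zero row sums, and a pinning strength $\varepsilon>0$. We assume that node 1 is a root: every node $i$ starts a chain $i=i_0,\dots,i_r=1$ with all $a_{i_li_{l+1}}>0$. Put
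$$\tilde A=A-\varepsilon\mathbf e_1\mathbf e_1^T,\qquad d_k=-\tilde a_{kk},\qquad d=d_1.$$
The network is *balanced* if $A$ also has zero column sums.

The matrix $-\tilde A$ is a nonsingular M-matrix, so its inverse is nonnegative. We also have the minimum principle

$$
\tilde Au\le0\quad\Longrightarrow\quad u_1=\min_i u_i\ge0. \tag{3}
$$

Indeed, if a node $i\ne1$ attains the minimum, so does every $j$ with $a_{ij}>0$, and we can follow a chain to node 1.

**Definition 2.** Let $\tau=-\tilde A^{-1}\mathbf 1$ and $H=\max_i\tau_i$.

Thus $\tau_i$ is the mean time for the random walk with generator $\tilde A$, started at $i$, to be absorbed at the target. The product $dH$ does not change when $\tilde A$ is scaled. In a balanced network, summing $\tilde A\tau=-\mathbf 1$ gives $\varepsilon\tau_1=m$, so $dH\ge m$.

We will reduce everything to the scalar system

$$
\dot z=\operatorname{sig}(\tilde Az)^p,\qquad z\in\mathbb R^m. \tag{4}
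$$

A locally Lipschitz function is a *subsolution* or a *supersolution* if (4) holds almost everywhere with $\le$ or $\ge$, respectively.

**Lemma 1.** A subsolution $u$ that starts below a supersolution $v$ stays below it.

**Proof.** If $u_i-v_i$ is the largest entry of $u-v$ and is positive, then $(\tilde Au)_i\le(\tilde Av)_i$. So $\max\{0,\max_i(u_i-v_i)\}$ has nonpositive derivative almost everywhere. ∎

Consequently, solutions of (4) are unique in forward time, bounded and global, and they preserve nonnegativity. Let $T(z^0)$ be the first time at which the solution starting from $z^0$ vanishes, and put $T_k=T(\mathbf e_k)$.

**Lemma 2.** Let $z$ solve (4) with $z(0)=z^0\ge0$.

(a) If $z^0\le\delta\mathbf 1$, then $T(z^0)\le(2/\alpha)\,\delta^\alpha H^p$.

(b) If $z^0=\mathbf e_k$, then $z_k(t)\ge1/2$ for $t\le d_k^{-p}/2$.

(c) For $t>0$, we have $\dot z\le z/(\alpha t)$.

**Proof.** (a) Let $a(0)=\delta$ and $\dot a=-\frac12(a/H)^p$ until $a$ vanishes. Then $v=a(t)(\mathbf 1+\tau/H)$ satisfies $\tilde Av\le-(a/H)\mathbf 1$ and $\dot v\ge-(a/H)^p\mathbf 1$. So $v$ is a supersolution, and it vanishes at the stated time.

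(b) The function $(1-\alpha d_k^pt)_+^{1/\alpha}\mathbf e_k$ is a subsolution, and $(1-\alpha/2)^{1/\alpha}\ge1/2$.

(c) This is the scaling argument of Bénilan and Crandall [9]. For $\rho>1$, the function $\rho^{-1/\alpha}z(\rho t)$ is a solution with smaller initial value. Hence $z(\rho t)\le\rho^{1/\alpha}z(t)$. Differentiate at $\rho=1$. ∎

The number $T_k$ determines both the settling time and the critical gain of (1).

**Proposition 1.** Suppose that $\|x_k(0)-s(0)\|_1=R>0$ and $x_i(0)=s(0)$ for $i\ne k$. Let $L>0$.

(a) If $f=0$, the settling time of (1) is $R^\alpha T_k/c$.

(b) If $f(x)=Lx$, then (1) synchronizes in finite time if and only if
$$c>\alpha LR^\alpha T_k. \tag{5}$$
If $c<\alpha LR^\alpha T_k$, the error is unbounded.

(c) If $n=1$, condition (5) is sufficient for every continuous $f$ with $|f(x)-f(s(t))|\le L|x-s(t)|$.

**Proof.** Let $f(x)=Lx$, allowing $L=0$, and put $\zeta=x_k(0)-s(0)$. Let $\ell$ be a linear functional with $\ell(\zeta)=0$. As in Lemma 1, the derivative of $\max\{0,\max_i\ell(x_i-s)\}$ is at most $L$ times its value, so this function stays zero. Applying this to $\pm\ell$ for all such $\ell$ gives $x_i-s=w_i\zeta/R$, where
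$$\dot w=Lw+c\operatorname{sig}(\tilde Aw)^p,\qquad w(0)=R\mathbf e_k.$$
The same Gronwall argument gives uniqueness. The solution is
$$w(t)=Re^{Lt}z\Big(cR^{-\alpha}\int_0^te^{-\alpha Lu}\,du\Big),$$
where $z$ solves (4) with $z(0)=\mathbf e_k$. This proves (a) and (b).

For (c), suppose that $x_i-s-w_i$ is maximal over $i$ and positive. Then $x_i-s>w_i\ge0$, so its derivative is at most $L(x_i-s-w_i)$. Hence $x_i-s\le w_i$ for all $i$. Likewise $s-x_i\le w_i$. ∎

## 3. Lower bound for directed networks with a single nonlinear controller

In this section we prove the lower bound, and then construct networks that nearly attain it.

**First**, we prove the bound.

**Theorem 1.** For $0<\alpha<1$ there is a constant $C_\alpha$ such that every network satisfies
$$T_1\ge C_\alpha^{-1}\,d^{-p}(dH)^{\beta}.$$
In particular, every balanced network satisfies $T_1\ge C_\alpha^{-1}d^{-p}m^\beta$.

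By Proposition 1, an error of size $R$ at the pinned node alone forces
$$c>\alpha C_\alpha^{-1}LR^\alpha d^{-p}(dH)^\beta$$
when $f(x)=Lx$. This holds in every dimension $n$. So any gain condition that covers all $L$-Lipschitz $f$ must be at least this large.

The proof rests on an inequality that holds at each node separately. Put
$$\nu=\frac{q(\Lambda-1)}{\alpha},\qquad \gamma=q+\nu,\qquad K=\frac{\alpha^{1-q}}{q\Lambda}.$$
Then $q+(q-1)\gamma=q^2\Lambda=1/\beta$.

**Lemma 3.** Every nonnegative solution of (4) satisfies
$$t^{\gamma-1}(\tilde Az)_i\le K\frac{d}{dt}\big(t^\nu z_i^q\big),\qquad t>0. \tag{6}$$

**Proof.** We claim that
$$\Lambda\operatorname{sig}(v)^q\le v+\Lambda-1\qquad\text{for all }v\le1. \tag{7}$$
For $v=-\lambda\le0$, this is the definition of $\Lambda$. For $0\le v\le1$, we have $\Lambda v^q\le\Lambda v\le v+\Lambda-1$.

If $z_i(t)=0$, then $\dot z_i(t)=0$ and both sides of (6) vanish. Otherwise put $v=\alpha t\dot z_i/z_i$. Lemma 2(c) gives $v\le1$. Moreover,
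$$(\tilde Az)_i=\Big(\frac{z_i}{\alpha t}\Big)^q\operatorname{sig}(v)^q,\qquad \frac{d}{dt}\big(t^\nu z_i^q\big)=\frac q\alpha\,t^{\nu-1}z_i^q\,(v+\Lambda-1).$$
So (6) follows from (7). ∎

**Proof of Theorem 1.** Replacing $\tilde A$ by $\tilde A/d$ changes $T_1$ to $d^pT_1$ and $H$ to $dH$. So assume $d=1$. Let $z(0)=\mathbf e_1$ and $T=T_1$, and define
$$J=\int_0^T\Big(1+\frac tT\Big)t^{\gamma-1}z(t)\,dt\in\mathbb R^m.$$

Multiply (6) by $1+t/T$ and integrate by parts. Since $\nu>0$ and $z(T)=0$, there are no boundary terms, and
$$-(\tilde AJ)_i\ge\frac KT\int_0^Tt^\nu z_i^q\,dt.$$
Since $\gamma-1=p\nu+\alpha\gamma$, Hölder's inequality gives
$$J_i\le2\Big(\int_0^Tt^\nu z_i^q\,dt\Big)^{p}\,T^{\alpha(\gamma+1)}.$$
Combining the two estimates, we obtain
$$-\tilde AJ\ge\mu J^q,\qquad \mu=2^{-q}K\,T^{-1/\beta}. \tag{8}$$

By (3) and Lemma 2(b), every node satisfies
$$J_i\ge J_1\ge j_0:=2^{-\gamma-1}/\gamma.$$

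We now use a concave substitution, a device familiar from [10]. Let $\Psi(0)=0$ and $\Psi'(r)=\min\{1,(j_0/r)^q\}$ for $r>0$. Then $\Psi$ is concave and $\Psi\le j_0/\alpha$. Concavity gives
$$\Psi(J_j)-\Psi(J_i)\le\Psi'(J_i)(J_j-J_i),\qquad -\Psi(J_1)\le-\Psi'(J_1)J_1.$$
Together with (8), this yields
$$(\tilde A\Psi(J))_i\le\Psi'(J_i)(\tilde AJ)_i\le-\mu j_0^q.$$
Applying $-\tilde A^{-1}$, we get $\mu j_0^q\tau\le\Psi(J)\le(j_0/\alpha)\mathbf 1$. Therefore
$$H\le\frac{2^qj_0^{1-q}}{\alpha K}\,T^{1/\beta}. \qquad ∎$$

**Next**, we construct networks with small $T_1$. Let $\lambda_*$ be the maximizer in (2). Equality holds in (7) at $v=1$ and $v=-\lambda_*$. This suggests making each error rise like $t^{1/\alpha}$ and then fall like $t^{-\lambda_*/\alpha}$. We allow a general falling rate.

**Theorem 2.** Let $0<\alpha<1$, $\lambda>0$ and
$$\beta'>\beta_\lambda:=\frac{\max\{p,\;p^2(1+\lambda^q)\}}{1+\lambda}.$$
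There are strongly connected networks with $m=3,4,\dots$ nodes, all with the same $d$, such that $H\to\infty$ and $T_1\le CH^{\beta'}$. The constant $C$ does not depend on $m$.

The weights come from the next lemma.

**Lemma 4.** Let $0<\kappa<\min\{1,\,q/(1+\lambda^q)\}$. There are $b>1$, $\xi>0$, an integer $M\ge1$, and positive numbers $\pi_{-1},\dots,\pi_M$ with sum $1$, such that $\sum_l l\pi_l<0$ and
$$\sum_{l=-1}^M\pi_l\,b^{-\kappa l}\min\{v,b^l\}\le\begin{cases}(1+\xi)v,&0<v<1,\\ 1-\xi\lambda^qv^{1-q},&v\ge1.\end{cases} \tag{9}$$

**Proof.** For $b>1$, put
$$\xi=\frac{b-1}{1+\lambda^qb^q},\qquad G(v)=1-\xi\lambda^qv^{1-q}.$$
The function $G$ is increasing and concave, and $G(1/b)=(1+\xi)/b$.

Let $P$ be the piecewise linear function with $P(0)=0$ and $P(b^l)=G(b^l)$ for $-1\le l\le M$, constant beyond $b^M$. Its successive slopes are
$$\sigma_{-1}=1+\xi,\qquad \sigma_l=\xi\lambda^qb^{-ql}\,\frac{b^{q-1}-1}{1-b^{-1}}\quad(0\le l\le M),\qquad \sigma_{M+1}=0.$$
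For $b$ near $1$ they strictly decrease. Then $P$ is at most the right side of (9), and
$$P(v)=\sum_{l=-1}^M w_l\min\{v,b^l\},\qquad w_l=\sigma_l-\sigma_{l+1}>0.$$

Put $W=\sum_lw_lb^{\kappa l}$. Summation by parts shows that, as $M\to\infty$, $W$ tends to
$$W_\infty=(1+\xi)b^{-\kappa}+\xi\lambda^q\,\frac{(b^{q-1}-1)(1-b^{-\kappa})}{(1-b^{-1})(1-b^{\kappa-q})}.$$
As $b\downarrow1$, we have $\log b=(1+\lambda^q)\xi+o(\xi)$, and hence
$$
\begin{aligned}
W_\infty&=1+\xi\Big[1-\kappa(1+\lambda^q)+\lambda^q\frac{(q-1)\kappa}{q-\kappa}\Big]+o(\xi)\\
&=1+\xi\,\frac{(1-\kappa)\big(q-\kappa(1+\lambda^q)\big)}{q-\kappa}+o(\xi).
\end{aligned}
$$
The coefficient of $\xi$ is positive. Fix $b$ near $1$, and then $M$ large, so that $W>1$.

Set $\pi_l=w_lb^{\kappa l}/W$. The left side of (9) is $P/W$, so (9) holds. Taking $v=b^M$ gives $\sum_l\pi_lb^{(1-\kappa)l}<1$. Since $\kappa<1$, Jensen's inequality gives $\sum_ll\pi_l<0$. ∎

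**Proof of Theorem 2.** Choose $\kappa$ as in Lemma 4 so that $h:=q\kappa(1+\lambda)$ satisfies $1/h<\beta'$. This is possible because $1/h$ tends to $\beta_\lambda$ as $\kappa$ tends to its upper limit. Put
$$\chi=\frac{\kappa(1+\lambda)-1}{\alpha},\qquad t_j=b^{\alpha(j-1)/(1+\lambda)}\quad(j\ge1).$$
Then $-1/\alpha<\chi<\lambda/\alpha$ and $h=q+(q-1)\chi$.

*The network.* Let $\varepsilon=(\lambda/\alpha)^q+b$, and define
$$
\begin{aligned}
(\tilde Az)_1&=z_2-z_1-\varepsilon z_1,\\
(\tilde Az)_i&=r_i\sum_{l=-1}^M\pi_l\,\big(z_{\min\{i+l,m\}}-z_i\big),\qquad 2\le i\le m-1,\\
(\tilde Az)_m&=r_m(z_{m-1}-z_m),
\end{aligned}
$$
where
$$r_i^{-1}=\xi\alpha^qt_i^h\quad(2\le i\le m-1),\qquad r_m^{-1}=(b^{\kappa M}-1)\,\alpha^qt_{m+M-1}^h.$$
This network is strongly connected, and $d=1+\varepsilon$.

The last row gives $\tau_m\ge1/r_m$. For the vector $u_i=i$, the inequalities $\varepsilon>1$ and $\sum_l l\pi_l<0$ give $\tilde Au\le-C^{-1}t_m^{-h}\mathbf 1$. Hence $\tau\le Ct_m^hu$, and
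$$C^{-1}t_m^h\le H\le Cm\,t_m^h. \tag{10}$$

*A supersolution.* For $j\ge1$, define
$$X_j(t)=t_j^{-\chi}\min\big\{(t/t_j)^{1/\alpha},\,(t/t_j)^{-\lambda/\alpha}\big\}.$$
The bounds on $\chi$ give $X_j(t)\le t^{-\chi}$. With $v=(t/t_j)^{(1+\lambda)/\alpha}$ and $Y=t_j^{-\chi}(t/t_j)^{-\lambda/\alpha}$, direct calculation gives
$$X_{j+l}=Y\,b^{-\kappa l}\min\{v,b^l\} \tag{11}$$
and
$$\operatorname{sig}(\dot X_j)^q=\alpha^{-q}t_j^{-h}X_j\cdot\begin{cases}1,&t<t_j,\\-\lambda^qv^{1-q},&t>t_j.\end{cases} \tag{12}$$

On the interval $1\le t\le t_{m-1}$, let $Z_i=X_i$ for $i<m$, and let $Z_m=X_{m+M-1}$. On this interval $X_{j+1}=b^{-\kappa}X_j$ for all $j\ge m-1$. In particular, $Z_{\min\{i+l,m\}}\le X_{i+l}$ for $2\le i\le m-1$ and $-1\le l\le M$. We check that $\tilde AZ\le\operatorname{sig}(\dot Z)^q$ almost everywhere.

- *Node 1.* By (11), $X_2\le bX_1$. So $(\tilde AZ)_1\le-(\lambda/\alpha)^qX_1$. By (12), this is at most $\operatorname{sig}(\dot X_1)^q$.
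- *Nodes $2\le i\le m-1$.* By (9), (11) and (12),
$$\sum_l\pi_lX_{i+l}\le X_i+r_i^{-1}\operatorname{sig}(\dot X_i)^q,$$
which gives the required inequality.
- *Node $m$.* We have $Z_{m-1}=b^{\kappa M}Z_m$. Then (12) and the choice of $r_m$ give equality.

So $Z$ is a supersolution, and $Z(1)\ge\mathbf e_1$. By Lemma 1, the solution with $z(0)=\mathbf e_1$ satisfies
$$z(t_{m-1}-1)\le t_{m-1}^{-\chi}\mathbf 1.$$
Now use Lemma 2(a), (10) and the identity $ph=1+\alpha\chi$. They give
$$T_1\le t_{m-1}+\frac2\alpha\,t_{m-1}^{-\alpha\chi}H^p\le Cm\,t_m.$$
Since $t_m$ grows geometrically in $m$, (10) and $1/h<\beta'$ imply $T_1\le CH^{\beta'}$. ∎

Let $\beta^*(\alpha)$ be the supremum of the exponents that can replace $\beta$ in Theorem 1, with a constant independent of the network.

**Corollary 1.** If
$$\alpha^\alpha(1-\alpha)^{1-\alpha}\le1-2\alpha, \tag{13}$$
in particular if $0<\alpha\le0.19$, then $\beta^*(\alpha)=\beta$. For every $\alpha<1/2$, we have $\beta^*(\alpha)<p^2$.

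**Proof.** Theorems 1 and 2 give $\beta\le\beta^*\le\beta_\lambda$ for all $\lambda>0$. Put $\lambda_0=(q-1)^p$, so that $1+\lambda_0^q=q$. If $\lambda_*\ge\lambda_0$, then $\beta_{\lambda_*}=p^2/\Lambda=\beta$.

The derivative of the ratio in (2) has the sign of the decreasing function $1-q\lambda^{q-1}-(q-1)\lambda^q$. Hence $\lambda_*\ge\lambda_0$ if and only if
$$q(q-1)^\alpha+(q-1)^2\le1.$$
Multiplying by $p^2$ turns this into (13). The left side of (13) is convex, tends to $1$ as $\alpha\to0$, and is below $0.62$ at $\alpha=0.19$. So (13) holds on $(0,0.19]$.

Finally, $\beta_{\lambda_0}=p/(1+(q-1)^p)$. This is less than $p^2$ when $q<2$, that is, when $\alpha<1/2$. ∎

## 4. Expander networks

As an application of Lemma 3, we find the exact order of $T_k$ on well-connected networks. Examples are the complete graph with weights $1/m$, and regular expanders with weights divided by the degree.

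**Theorem 3.** Let $0<\alpha<1$. Suppose that $A$ is symmetric, that $|a_{ii}|\le1$ for all $i$, and that the second smallest eigenvalue of $-A$ is at least $g>0$. Then every node $k$ satisfies
$$C^{-1}m^{(1-\alpha)^2}\le T_k\le C\,m^{(1-\alpha)^2},$$
where $C$ depends only on $\alpha$, $g$ and $\varepsilon$.

**Proof.** A bar denotes the mean of the entries of a vector. The constant $C$ may change from line to line.

*Step 1: an estimate for the graph.* Suppose that $\tilde Au\le0$. Then $\|\tilde Au\|_1=\varepsilon u_1$, so $\|Au\|_2\le\|Au\|_1\le2\varepsilon u_1$. Hence $\|u-\bar u\mathbf 1\|_2\le2\varepsilon u_1/g$. With (3), this gives
$$\max_iu_i\le(1+4\varepsilon/g)\min_iu_i. \tag{14}$$
Since $\tau_1=m/\varepsilon$, it follows that $H\le Cm$.

*Step 2: the mean error stays small.* Let $z(0)=\mathbf e_k$ and $y=\tilde Az$, so that $\dot y=\tilde A\operatorname{sig}(y)^p$. As in [1], almost everywhere
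$$\frac{d}{dt}\|y\|_1\le\sum_j|y_j|^p\sum_i\tilde a_{ij}\le0.$$
Thus $\|y\|_1\le2+\varepsilon$. Jensen's inequality gives $|d\bar z/dt|\le(\|y\|_1/m)^p$, and therefore
$$\bar z(t)\le C(1+t)\,m^{-p}. \tag{15}$$

*Step 3: the upper bound.* Put $E=-z^T\tilde Az$. Then
$$E\ge g\|z-\bar z\mathbf 1\|_2^2+\varepsilon z_1^2,\qquad \dot E=-2\sum_i|y_i|^{1+p}\le-2\|y\|_2^{1+p}. \tag{16}$$
Also,
$$E=-(z-\bar z\mathbf 1)^Ty+\varepsilon\bar zz_1\le\sqrt{E/g}\,\|y\|_2+\bar z\sqrt{\varepsilon E}.$$
While $E>4\varepsilon\bar z^2$, we therefore have $\|y\|_2\ge\sqrt{gE}/2$. By (16), $E^{\alpha/2}$ then decreases at a rate of at least $\alpha(\sqrt g/2)^{1+p}$.

Since $E\le E(0)\le1+\varepsilon$, there is a time $S\in[1,C]$ with $E(S)\le4\varepsilon\bar z(S)^2$. Put $\delta=\bar z(S)$. By (15) and (16),
$$z(S)\le C\delta\mathbf 1,\qquad \delta\le Cm^{-p}. \tag{17}$$
Lemma 2(a) now gives $T_k\le S+Cm^{-\alpha p}m^p\le Cm^{p^2}$.

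*Step 4: the remaining error is of order $m^{-p}$.* Let $J=\int_0^St^{\gamma-1}z\,dt$. Integrating (6) and using (17), we get $\tilde AJ\le\eta\mathbf 1$ with $\eta=C\delta^q$. So (14) applies to $u=J+\eta\tau$. With Lemma 2(b) and (15), it gives
$$C^{-1}\le J_k\le C(\bar J+\eta H)\le C(m^{-p}+m\delta^q).$$
Hence $\delta\ge C^{-1}m^{-p}$ once $m$ exceeds a constant $m_0$.

*Step 5: the lower bound.* Let $m>m_0$. The mean falls from $\delta$ to $0$ between the times $S$ and $T_k$. By Hölder's inequality and (16),
$$\delta\le\int_S^{T_k}\frac1m\sum_i|y_i|^p\,dt\le\Big(\frac{E(S)}{2m}\Big)^{p/(1+p)}T_k^{1/(1+p)}.$$
Since $E(S)\le4\varepsilon\delta^2$, we conclude that
$$T_k\ge C^{-1}\delta^\alpha m^p\ge C^{-1}m^{p^2}.$$
For $m\le m_0$, the lower bound follows from Lemma 2(b). ∎

On these networks $dH$ is of order $m$. Thus $\beta\le\beta^*(\alpha)\le(1-\alpha)^2$ for every $0<\alpha<1$.

**Remark.** We compare Theorem 3 with the sufficient condition of [1]. In the notation of that paper, the condition is
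$$c>L\kappa_2\max_i|\tilde a_{ii}|\;m^\alpha\,\|\delta y(0)\|_{\{\theta,1\}}^\alpha\big/\theta^\star.$$
Take a balanced network with $\varepsilon=1$ and a unit error at node 1. By (3), $\sum_i\tau_i\ge m^2$. Testing the definitions of $\kappa_2$ and $\theta^\star$ on $\tau$ gives $\kappa_2\ge m^2$ and $\theta^\star<m^{-2}$. Summing the inequalities that define $\theta^\star$ gives $\|\delta y(0)\|_{\{\theta,1\}}\ge\theta_1>m\theta^\star$. So the condition requires $c>Lm^4$.

On expanders, Proposition 1 and Theorem 3 show that the right order for this initial error is $Lm^{(1-\alpha)^2}$. This holds for $f(x)=Lx$ in every dimension, and for the class of all $L$-Lipschitz $f$ when $n=1$. For $\alpha=1/2$, the power $m^4$ can be lowered to $m^{1/4}$ and no further.

## 5. Conclusions

Under the continuous algorithm (1), an error at the pinned node does not stay local. On every network rooted at that node, its removal costs time for $f=0$, and gain for $f(x)=Lx$, at least of order $d^{-p}(dH)^\beta$. The exponent $\beta$ is optimal for $\alpha\le0.19$, and is within a factor less than $2$ of optimal for all $0<\alpha<1$. On undirected expanders the exact order is $m^{(1-\alpha)^2}$.

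Two questions remain open. One is the value of $\beta^*(\alpha)$ when (13) fails. The other is whether a gain of order $m^{(1-\alpha)^2}$ suffices on expanders for all Lipschitz $f$ when $n\ge2$.

## References

[1] T. Chen, W. Lu and X. Liu, Finite time convergence of pinning synchronization with a single nonlinear controller, arXiv preprint, May 2021.

[2] T. Chen, X. Liu and W. Lu, Pinning complex networks by a single controller, *IEEE Transactions on Circuits and Systems I*, vol. 54, pp. 1317–1326, 2007.

[3] L. Wang and F. Xiao, Finite-time consensus problems for networks of dynamic agents, arXiv:math/0701724, 2007.

[4] F. Xiao, L. Wang, J. Chen and Y. Gao, Finite-time formation control for multi-agent systems, *Automatica*, vol. 45, pp. 2605–2611, 2009.

[5] X. Liu and T. Chen, Finite-time and fixed-time cluster synchronization with or without pinning control, *IEEE Transactions on Cybernetics*, vol. 48, pp. 240–252, 2018.

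[6] D. Bianchi, B. Hua, A. G. Setti and R. K. Wojciechowski, The generalized porous medium equation on graphs: well-posedness, extinction, and mass conservation, arXiv:2607.23091, 2026.

[7] M. Bonforte, G. Grillo and J. L. Vázquez, Behaviour near extinction for the fast diffusion equation on bounded domains, arXiv:1012.0700, 2010.

[8] F. Bernis, J. Hulshof and J. L. Vázquez, A very singular solution for the dual porous medium equation and the asymptotic behaviour of general solutions, *Journal für die reine und angewandte Mathematik*, vol. 435, pp. 1–31, 1993.

[9] P. Bénilan and M. G. Crandall, Regularizing effects of homogeneous evolution equations, in *Contributions to Analysis and Geometry*, Johns Hopkins University Press, pp. 23–39, 1981.

[10] H. Brezis and X. Cabré, Some simple nonlinear PDE's without solutions, *Bollettino dell'Unione Matematica Italiana*, ser. 8, vol. 1-B, pp. 223–262, 1998.
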